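# A short proof of the oracle inequality for penalized drift estimation of a one-dimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar diffusion started at a fixed point and observed on $[0,t]$. Löcherbach, Loukianova and Loukianov proved an oracle inequality for the penalized least squares estimator of its drift on a compact interval, by combining chaining with a polynomial deviation inequality in the ergodic theorem. We give a short, self-contained proof that uses neither. From stochastic calculus it needs only Itô's formula and the exponential supermartingale. The explicit constants improve, and the condition that gave hitting times sixteen moments is replaced by positive recurrence.

**Mathematics Subject Classification.** 60J60, 62G05, 62M05.

**Keywords and phrases.** Diffusion process, model selection, occupation time, method of mixtures.

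## 1. Introduction

Consider the solution of
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x\in\mathbb R, \tag{1.1}$$
driven by a Brownian motion $W$. One path is observed up to time $t$. The problem is to recover $b$ on $K=[0,1]$ without knowing its smoothness.

Adaptive solutions were given by Spokoiny [17] for pointwise risk and by Dalalyan [7] for a weighted $L^2$-risk. Comte *et al.* [6] studied penalized least squares for discrete observations of a stationary diffusion, building on Baraud *et al.* [4]. Löcherbach, Loukianova and Loukianov [10] obtained an oracle inequality in continuous time, assuming neither stationarity nor exponential mixing.

The proof in [10], which is the only one we know of, has two substantial parts. The empirical norm is compared with the norm of the invariant law through the deviation inequality of [11], which rests on regeneration and on moment bounds for hitting times. The noise is then controlled by chaining. Separate arguments, with local times and with the Burkholder–Davis–Gundy inequality, handle the bias and the exceptional event.

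Our proof makes two changes. First, we normalize by the time $\tau$ spent in $K$, instead of $t$. The Poisson equation that governs the comparison of norms then has a solution with bounded derivative supported in $K$. This gives an exponential bound in a few lines, without using recurrence. Second, we control the noise by one Gaussian integral, which also covers the exceptional event. Integrating over the possible sizes of $\tau$ costs only an additive term $\log(t/\tau)$, and Markov's inequality is enough to bound its mean. Thus no ergodic theorem is needed.

The ingredients are classical, and our contribution is the way they are combined. Occupation time serves as a clock for drift estimation in Delattre *et al.* [9]; see also Loukianova and Loukianov [12]. The Poisson equation approach to additive functionals is found in Bhattacharya [5], and yields concentration inequalities for ergodic diffusions in [2, 3]. Proposition 3.3 is a Foster–Lyapunov argument, as in Meyn and Tweedie [14]. The Gaussian integral is the method of mixtures of Robbins and Siegmund [16], in the multivariate form of de la Peña *et al.* [8] and Abbasi-Yadkori *et al.* [1]. It was recently applied to Ornstein–Uhlenbeck drift matrices in [13]. The use of a localized basis in Proposition 3.5 and the algebra of Section 4.2 follow [4, 6, 10].

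Section 2 states the assumptions and results. Section 3 proves all the probabilistic estimates. Section 4 deduces the risk bounds, first for a fixed model and then for the selected one.

## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

**Assumption 2.1.**

1. *The coefficients are locally Lipschitz, $b$ grows at most linearly, and $0<\sigma_0^2\le\sigma^2\le\sigma_1^2<\infty$.*
2. *The speed density $y\mapsto\sigma^{-2}(y)\exp\big(2\int_0^y b/\sigma^2\big)$ is integrable on $\mathbb R$.*

Given the first condition, the second is equivalent to positive recurrence. In [10] it is assumed instead that $yb(y)\le-\gamma$ for large $|y|$, with $2\gamma>31\sigma_1^2$. The speed density is then $O(|y|^{-2\gamma/\sigma_1^2})$, so our assumption holds. For their example $b(y)=-\gamma y/(1+y^2)$, $\sigma=1$, we require $\gamma>1/2$ in place of $\gamma>31/2$.

Fix $b_0\ge\sup_K|b|$. Let $q$ be the multiple of the speed density with $\int_Kq=1$, and put
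$$\pi(f)=\int_Kfq,\qquad \Lambda=\int_{\mathbb R}q,\qquad q_0=\min_Kq,\qquad q_1=\max_Kq .$$
Note that $0<q_0\le1\le q_1$.

### 2.2. Construction of the estimator

Functions on $K$ are extended by zero, and $b_K=b\mathbf 1_K$. Write $\|\cdot\|$ for the norm of $L^2(K,dy)$. Let $\mathcal S_m$, $m\in\mathcal M_t$, be subspaces of $L^2(K,dy)$ with finite dimensions $D_m$. One of them, denoted by $\mathcal S_t$ and of dimension $D_t$, contains all the others. Let $b_m$ be the orthogonal projection of $b_K$ onto $\mathcal S_m$.

The empirical norm and the contrast are
$$\|h\|_t^2=\frac1t\int_0^th^2(X_s)\,ds,\qquad \gamma_t(h)=\|h\|_t^2-\frac2t\int_0^th(X_s)\,dX_s .$$
Stochastic integrals are fixed on a basis of $\mathcal S_t$ and extended linearly, so they make sense for random $h\in\mathcal S_t$. On the event
$$A_t=\big\{\|h\|_t^2\ge t^{-1/2}\|h\|^2\ \text{ for all }h\in\mathcal S_t\big\}$$
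define, as in [10],
$$\hat b_m=\arg\min_{h\in\mathcal S_m}\gamma_t(h),\qquad \hat m\in\arg\min_{m\in\mathcal M_t}\big[\gamma_t(\hat b_m)+\operatorname{pen}(m)\big].$$
On $A_t^c$ the estimators $\hat b_m$ and $\hat b_{\hat m}$ are set to zero.

### 2.3. Assumptions on the approximation spaces

**Assumption 2.2.** *The following hold with constants $\Phi_0,\Sigma,\Phi_1$ independent of $t$.*

1. *$\|h\|_\infty\le\Phi_0D_t^{1/2}\|h\|$ for $h\in\mathcal S_t$.*
2. *$\sum_{m\in\mathcal M_t}e^{-D_m}\le\Sigma$.*
3. *$1\le D_t\le t$.*
4. *$\mathcal S_t$ has an orthonormal basis $(\varphi_i)$ such that, for each $i$, at most $\Phi_1$ of the products $\varphi_i\varphi_j$ are nonzero.*

These conditions are contained in [10, Assumption 2.4]. Dyadic piecewise polynomials are the standard example. Conditions 2 and 3 make $\mathcal M_t$ finite.

### 2.4. Main results

Throughout, $t\ge1$. The letters $c,C$ denote positive constants, varying from line to line, that depend only on the diffusion, on $x$ and on $b_0,\sigma_0,\sigma_1,\Phi_0,\Phi_1,\Sigma$. Put
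$$\kappa_0=\frac1{\sigma_0^2}\Big(\sigma_1^2+2b_0+\frac2t\Big).$$

**Theorem 2.3.** *Under Assumption 2.1 and conditions 1, 3 and 4 of Assumption 2.2, every $m\in\mathcal M_t$ satisfies*
$$\mathbb E_x\|\hat b_m-b_K\|_t^2\le\kappa_0\|b_m-b_K\|^2+8\sigma_1^2\frac{D_m}t+\frac Ct .$$

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, let $\operatorname{pen}(m)=\chi\sigma_1^2D_m/t$ with any $\chi\ge32$. Then*
$$\mathbb E_x\|\hat b_{\hat m}-b_K\|_t^2\le\min_{m\in\mathcal M_t}\Big(3\kappa_0\|b_m-b_K\|^2+2\operatorname{pen}(m)\Big)+\frac Ct .$$

These statements contain Theorems 2.5 and 2.6 of [10]. The bounds there are, respectively,
$$3\kappa\|b_m-b_K\|^2+16\sigma_1^2\frac{\kappa}{p_0}\frac{D_m}t+\frac Ct
\quad\text{and}\quad
3\kappa\min_m\big(\|b_m-b_K\|^2+\operatorname{pen}(m)\big)+\frac Ct$$
for $t\ge4/p_0^2$. Here $p_0\le1$ is a lower bound for the invariant density on $K$, and
$$\kappa=\frac1{\sigma_0^2}\Big(\sigma_1^2+4b_0+\frac{4\sigma_1}{\sqrt t}+\frac4t\Big)\ge\kappa_0\ge1 .$$
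The statement in [10] has $\chi=38$, while its proof uses a penalty eight times larger. Theorem 2.4 covers both choices. In both theorems $C$ involves $\Phi_1$ and the coefficients, as it does in [10] through Proposition 3.5 there.

## 3. Probabilistic tools and auxiliary results

### 3.1. Probabilistic tools

For a locally bounded Borel function $f$ write
$$I_s(f)=\int_0^sf(X_r)\,dr,\qquad N_s(f)=\int_0^s(f\sigma)(X_r)\,dW_r,\qquad \tau_s=I_s(\mathbf 1_K).$$
We drop the index when $s=t$. Thus $I(h^2)=t\|h\|_t^2$ and $\tau\le t$. We also write $\mathbb E_x[U;B]$ for $\mathbb E_x[U\mathbf 1_B]$.

We use two textbook facts [15, Chaps. IV and VI]. A stochastic exponential is a supermartingale, so
$$\mathbb E_x\exp\Big(N(f)-\frac{\sigma_1^2}2I(f^2)\Big)\le1. \tag{3.1}$$
If $u$ has a locally Lipschitz derivative, Itô's formula reads
$$u(X_s)-u(x)=I_s(\mathcal Lu)+N_s(u'),\qquad \mathcal Lu=\tfrac12\sigma^2u''+bu'. \tag{3.2}$$

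Since $(\sigma^2q)'=2bq$, we have $\mathcal Lu=(\sigma^2qu')'/(2q)$. For bounded $g$, the equation $\mathcal Lu=g$ is therefore solved almost everywhere by
$$u'(y)=\frac2{\sigma^2(y)q(y)}\int_{-\infty}^ygq. \tag{3.3}$$
The next three propositions come from three choices of $u$.

**Proposition 3.1.** *If $f\ge0$ is bounded and vanishes outside $K$, then $\mathbb E_xI(f)\le\kappa_0t\int f$.*

*Proof.* We may assume $\int f=1$. Take $u'(y)=\int_{-\infty}^y(f-\mathbf 1_K)$. This is the difference of the distribution functions of two laws on $K$, so $|u'|\le\mathbf 1_K$. Taking expectations in (3.2) gives
$$\sigma_0^2\,\mathbb E_xI(f)\le\mathbb E_xI(\sigma^2f)=\mathbb E_x\big[I(\sigma^2\mathbf 1_K)-2I(bu')+2u(X_t)-2u(x)\big]\le\sigma_1^2t+2b_0t+2.\qquad\square$$

**Proposition 3.2.** *Let $\varepsilon>0$. If $f$ is bounded, vanishes outside $K$ and satisfies $\int|f|\le1$, then*
$$\mathbb P_x\big(|I(f)-\tau\pi(f)|>\varepsilon(\tau+\sqrt t)\big)\le Ce^{-c\sqrt t},$$
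*where $c,C$ depend on $\varepsilon$ but not on $f$.*

*Proof.* Use (3.3) with $g=f-\pi(f)\mathbf 1_K$. This function vanishes outside $K$, with $\int gq=0$ and $\int|g|q\le2q_1$. Hence $|u'|\le L\mathbf 1_K$, where $L=4q_1/(\sigma_0^2q_0)$. By (3.2),
$$|I(f)-\tau\pi(f)|\le L+|N(u')|,\qquad I(u'^2)\le L^2\tau .$$
Apply (3.1) to $\pm\theta u'$ with $\theta=2\varepsilon/(\sigma_1L)^2$. This gives $\mathbb E_xe^{\theta(\pm N(u')-\varepsilon\tau)}\le1$. By Markov's inequality, the probability in question is at most $2e^{-\theta(\varepsilon\sqrt t-L)}$. $\square$

The following is the only step that needs positive recurrence.

**Proposition 3.3.** *For all $r\ge0$, $\ \mathbb P_x(\tau\le r)\le C(1+r)/t$.*

*Proof.* Use (3.3) with $g=\Lambda\mathbf 1_K-1$. Since $\int gq=0$ and $g=-1$ outside $K$, we have $u'<0$ to the left of $K$ and $u'>0$ to its right. We can therefore normalize $u$ by $\min u=0$.

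Let $T=t\wedge\inf\{s:\tau_s>r\}$ and $T_k=T\wedge\inf\{s:|X_s|\ge k\}$. By (3.2),
$$0\le\mathbb E_xu(X_{T_k})\le u(x)+\Lambda r-\mathbb E_xT_k .$$
Letting $k\to\infty$ gives $\mathbb E_xT\le u(x)+\Lambda r$. The claim follows because $T=t$ on $\{\tau\le r\}$. $\square$

On $A_t$, we measure the noise in a subspace $V\subset\mathcal S_t$ by
$$Z(V)=\sup_{h\in V\setminus\{0\}}\frac{N(h)^2}{\sigma_1^2I(h^2)},\qquad Z(\{0\})=0 .$$

**Proposition 3.4.** *Fix a subspace $V\subset\mathcal S_t$ of dimension $d$, a Euclidean norm $|\cdot|_*$ on $V$ and a number $R$. If $B\subset A_t$ is an event on which $|h|_*^2\le I(h^2)\le R|h|_*^2$ for all $h\in V$, then*
$$\mathbb E_x\big[e^{Z(V)/4};B\big]\le(1+R)^{d/2}.$$

*Proof.* Take a basis $(\psi_i)$ of $V$ that is orthonormal for $|\cdot|_*$. Put $\xi_i=N(\psi_i)/\sigma_1$ and $G_{ij}=I(\psi_i\psi_j)$. By (3.1),
$$\mathbb E_x\exp\big(a^\top\xi-\tfrac12a^\top Ga\big)\le1\qquad\text{for all }a\in\mathbb R^d.$$
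Integrating in $a$ against the standard Gaussian law yields
$$\mathbb E_x\Big[\det(\mathrm{Id}+G)^{-1/2}\exp\big(\tfrac12\xi^\top(\mathrm{Id}+G)^{-1}\xi\big)\Big]\le1 .$$
On $B$ the eigenvalues of $G$ lie in $[1,R]$. Hence $\det(\mathrm{Id}+G)\le(1+R)^d$ and $\xi^\top(\mathrm{Id}+G)^{-1}\xi\ge\frac12\xi^\top G^{-1}\xi=\frac12Z(V)$. $\square$

### 3.2. Auxiliary results

Introduce the event
$$\Omega_t=\Big\{|I(h^2)-\tau\pi(h^2)|\le\tfrac14\big(\tau\pi(h^2)+\sqrt t\,\|h\|^2\big)\ \text{ for all }h\in\mathcal S_t\Big\}.$$

**Proposition 3.5.**

1. *$\mathbb P_x(\Omega_t^c)\le Ct^2e^{-c\sqrt t}$.*
2. *On $\Omega_t\cap A_t$ we have $\frac35\tau\pi(h^2)\le I(h^2)\le\frac53\tau\pi(h^2)$ for all $h\in\mathcal S_t$, and $\tau\ge c$.*
3. *$\mathbb E_x[\|b_K\|_t^2;A_t^c]\le C/t$.*

*Proof.* 1. Since $\int|\varphi_i\varphi_j|\le1$, Proposition 3.2 applies to each of the at most $t^2$ products $\varphi_i\varphi_j$. Take $\varepsilon=q_0/(4\Phi_1)$. Outside an event of probability at most $Ct^2e^{-c\sqrt t}$, every $h=\sum a_i\varphi_i$ satisfies
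$$|I(h^2)-\tau\pi(h^2)|\le\varepsilon(\tau+\sqrt t)\sum_{i,j:\,\varphi_i\varphi_j\ne0}\frac{a_i^2+a_j^2}2\le\frac{q_0}4(\tau+\sqrt t)\|h\|^2 .$$
This implies $\Omega_t$, because $q_0\|h\|^2\le\pi(h^2)$ and $q_0\le1$.

2. On $A_t$ we have $\sqrt t\,\|h\|^2\le I(h^2)$. Inserting this in the definition of $\Omega_t$ gives the two-sided bound. Taking $\|h\|=1$ then gives $1\le\sqrt t\le\frac53q_1\tau$.

3. On $\Omega_t\setminus A_t$ some $h\in\mathcal S_t$ with $\|h\|=1$ has $I(h^2)<\sqrt t$. Then $\frac34\tau\pi(h^2)\le\frac54\sqrt t$, so $\tau\le r:=2\sqrt t/q_0$. By part 1 and Proposition 3.3,
$$\mathbb E_x[\tau;A_t^c]\le t\,\mathbb P_x(\Omega_t^c)+r\,\mathbb P_x(\tau\le r)\le C .$$
Finally, $\|b_K\|_t^2\le b_0^2\tau/t$. $\square$

We now bound the noise in all models at once.

**Proposition 3.6.** *Let $V_n\subset\mathcal S_t$, $n\in\mathcal M_t$, be deterministic subspaces with $\dim V_n\le D_n+1$. Then*
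$$Y=\max_{n\in\mathcal M_t}\big(\tfrac14Z(V_n)-2D_n\big)\qquad\text{satisfies}\qquad\mathbb E_x[Y;A_t]\le C .$$

*Proof.* Suppose that $|h|_*^2\le I(h^2)\le R|h|_*^2$ for all $h\in\mathcal S_t$ on an event $B\subset A_t$, for some deterministic Euclidean norm. Summing Proposition 3.4 over $n$ gives
$$\mathbb E_x[e^Y;B]\le\sum_ne^{-2D_n}(1+R)^{(D_n+1)/2}. \tag{3.4}$$
We combine this twice with the inequality $Y\le a+e^{Y-a}$, valid for every real $a$.

*The event $A_t\setminus\Omega_t$.* On $A_t$ we have $\sqrt t\,\|h\|^2\le I(h^2)\le\Phi_0^2t^2\|h\|^2$. So (3.4) holds for $B=A_t$ and $R=\Phi_0^2t^{3/2}$, and its right side is at most $\Sigma e^{Rt}$. With $a=Rt$, part 1 of Proposition 3.5 gives
$$\mathbb E_x[Y;A_t\setminus\Omega_t]\le Rt\,\mathbb P_x(\Omega_t^c)+\Sigma\le C .$$

*The event $\Gamma=A_t\cap\Omega_t$.* For $\lambda>0$ let $B_\lambda=\Gamma\cap\{\lambda\le\tau\le2\lambda\}$. By part 2 of Proposition 3.5, (3.4) applies to $B_\lambda$ with $|h|_*^2=\frac35\lambda\pi(h^2)$ and $R=50/9$. Since $1+R<e^2$, we get $\mathbb E_x[e^Y;B_\lambda]\le e\Sigma$. Now $\int_0^t\mathbf 1_{B_\lambda}\,d\lambda=\frac\tau2\mathbf 1_\Gamma$, so integration in $\lambda$ yields
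$$\mathbb E_x\Big[\frac\tau t\,e^Y;\Gamma\Big]\le2e\Sigma .$$
With $a=\log(t/\tau)$, it follows that
$$\mathbb E_x[Y;\Gamma]\le2e\Sigma+\mathbb E_x\Big[\log\frac t\tau;\Gamma\Big]=2e\Sigma+\int_0^\infty\mathbb P_x\big(\Gamma\cap\{\tau\le te^{-v}\}\big)\,dv .$$
As $\tau\ge c$ on $\Gamma$, Proposition 3.3 gives $\mathbb P_x(\Gamma\cap\{\tau\le r\})\le Cr/t$ for all $r>0$. The last integrand is therefore at most $Ce^{-v}$. $\square$

## 4. Proofs of the main results

The estimators vanish on $A_t^c$. By part 3 of Proposition 3.5, this event contributes at most $C/t$ to either risk. We therefore work on $A_t$. By (1.1),
$$\gamma_t(h)=\|h-b_K\|_t^2-\|b_K\|_t^2-\frac2tN(h),\qquad h\in\mathcal S_t. \tag{4.1}$$

### 4.1. Proof of Theorem 2.3

Let $\tilde b_m$ be the projection of $b_K$ onto $\mathcal S_m$ for $\|\cdot\|_t$, and put $g=\hat b_m-\tilde b_m$. The normal equations for (4.1) say that $I(gh)=N(h)$ for all $h\in\mathcal S_m$. By the Cauchy–Schwarz inequality and its equality case, $I(g^2)=\sigma_1^2Z(\mathcal S_m)$. Hence
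$$\|\hat b_m-b_K\|_t^2=\|\tilde b_m-b_K\|_t^2+\|g\|_t^2\le\|b_m-b_K\|_t^2+\frac{\sigma_1^2}tZ(\mathcal S_m).$$
Proposition 3.1 bounds the mean of the first term by $\kappa_0\|b_m-b_K\|^2$. For the second, apply Proposition 3.6 with $V_n=\mathcal S_n$ to the collection $\{\mathcal S_m,\mathcal S_t\}$, for which one can take $\Sigma=2$. It gives $\mathbb E_x[Z(\mathcal S_m);A_t]\le8D_m+C$. $\square$

### 4.2. Proof of Theorem 2.4

Fix $m$, and let $Y$ be the variable of Proposition 3.6 for the spaces $V_n=\mathcal S_n+\mathbb Rb_m$. Put $h=\hat b_{\hat m}-b_m\in V_{\hat m}$. The definition of $\hat m$ and (4.1) give
$$\|\hat b_{\hat m}-b_K\|_t^2\le\|b_m-b_K\|_t^2+\frac2tN(h)+\operatorname{pen}(m)-\operatorname{pen}(\hat m). \tag{4.2}$$
Since $Z(V_{\hat m})\le8D_{\hat m}+4Y$ and $\chi\ge32$,
$$\begin{aligned}
\frac2tN(h)&\le2\|h\|_t\sqrt{\frac{\sigma_1^2Z(V_{\hat m})}t}\ \le\ \frac14\|h\|_t^2+\frac{4\sigma_1^2}tZ(V_{\hat m})\\
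&\le\frac12\|\hat b_{\hat m}-b_K\|_t^2+\frac12\|b_m-b_K\|_t^2+\operatorname{pen}(\hat m)+\frac{16\sigma_1^2}tY .
\end{aligned}$$
Substituting in (4.2), we obtain on $A_t$
$$\|\hat b_{\hat m}-b_K\|_t^2\le3\|b_m-b_K\|_t^2+2\operatorname{pen}(m)+\frac{32\sigma_1^2}tY .$$
Take expectations on $A_t$, apply Propositions 3.1 and 3.6, and minimize over $m$. $\square$
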